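# When Does the Jackknife Remove the Winner's Curse from the Value of a Learned Treatment Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. (2020) estimate the value of a learned treatment rule by the jackknife (leave-one-out cross validation) and prove consistency. We ask whether leaving one patient out removes the winner's curse when treatments tie. For linear regression and smooth kernel ridge regression, we derive the limit law of their estimator for any number of treatments and an arbitrary distribution of bounded covariates. The jackknife subtracts a local time of a Gaussian field from the in-sample value. When the regression model is correct, this removes the asymptotic bias if and only if the field, evaluated at a random tied patient, has a density. Otherwise no estimator removes it. The threshold is Hausdorff dimension one. With categorical covariates, the jackknife keeps the entire winner's curse. With one continuous covariate it is asymptotically unbiased, but every such estimator has infinite asymptotic variance. With two it is asymptotically unbiased with finite variance.

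## 1 Introduction

Precision medicine often asks one trial both to choose a treatment for each kind of patient and to say how well those choices will work. A treatment is chosen partly because its recipients were lucky, so scoring the rule on the same patients exaggerates its benefit. This is the winner's curse. When two treatments are about equally good for a sizeable group, the exaggeration has the same order as the standard error.

For a concrete case, take the knee osteoarthritis trial behind Jiang et al. (2020), which compared exercise, diet and their combination. Each participant is scored by a rule fitted to all the others. This seems to exclude the winner's curse. However, the consistency proof assumes that deleting one participant hardly changes the rule, and if no recommendation changes, the jackknife simply returns the in-sample value. Any correction must come from the few participants whose own outcome decided their recommendation.

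We determine when these participants supply the right correction. The answer depends on the geometry of the covariate distribution. For a correctly specified regression with tied treatments and any fixed number of categorical covariates, it is as follows. Bias and variance refer to the limit law at scale $n^{-1/2}$, and continuous covariates have a bounded joint density given the categorical ones.

| Continuous covariates | Jackknife | All estimators |
|---|---|---|
| None | Equivalent to the in-sample value | None is unbiased |
| One | Unbiased, infinite variance | Every unbiased one has infinite variance |
| Two or more | Unbiased, finite variance | |

## 2 Existing Work

Let $Z_i=(X_i,A_i,Y_i)$ be independent with law $P$. The covariates lie in $\mathcal X=[0,1]^p$ and have an arbitrary law $\nu$. The treatment $A\in\{1,\dots,K\}$ is independent of $X$, with known probabilities $\pi_a>0$. The outcome is bounded, with conditional mean $Q(x,a)$ and variance $\sigma^2(x,a)$. A rule $d$ has value $V(d)=EQ(X,d(X))$.

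Write $\hat d_n$ for the learned rule and $\hat d_n^{(-i)}$ for the rule learned without patient $i$. The estimators of Jiang et al. (2020) are
$$
\hat V^{jk}=\frac{\sum_iW_iY_i}{\sum_iW_i},\qquad
\widehat{\rm Var}=\frac{\sum_iW_i^2(Y_i-\hat V^{jk})^2}{n(n-1)\bar W^2},\qquad
W_i=\frac{1\{A_i=\hat d_n^{(-i)}(X_i)\}}{\pi_{A_i}}.
$$
Using $\hat d_n$ in every $W_i$ gives the in-sample value $\hat V^{in}$.

Ties have long been known to cause nonregularity (Robins, 2004). Laber and Murphy (2011) found the nonnormal limit of the in-sample error of a linear classifier. Hirano and Porter (2012) ruled out locally asymptotically unbiased estimation of nondifferentiable functionals such as the optimal value. Our target $V(\hat d_n)$ behaves differently. Without covariates it is the mean of a selected population, which has no unbiased estimator in the normal model (Putter and Rubinstein, 1968). We find exactly when that obstruction survives the addition of covariates.

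The central limit theorems of Bayle et al. (2020) and Austern and Zhou (2025) need stability conditions that exclude a rule which stays random in the limit. Fava (2026) obtains normal limits at ties under a locality condition. Xu et al. (2026) and He and Yan (2026) derive nonnormal limits for $K$-fold schemes. Nachum et al. (2026) analyze the majority rule, whose leave-one-out predictions change only when the vote is nearly tied.

Our bias calculation builds on the identity of Stein (1981) and its connection with cross validation (Efron, 2004). Tibshirani (2015) and Mikkelsen and Hansen (2018) identified the extra term that jumps add to this identity. To our knowledge, the leave-one-out limit law and the necessary and sufficient conditions below are new.

## 3 The Jackknife Method When Treatments Tie

### 3.1 The Learners and Their Gaussian Limit

We study rules $\hat d_n(x)=\arg\max_a\hat f_{n,a}(x)$, with ties broken toward the smallest index. Let $\mathcal C=C(\mathcal X)^K$, and let $\mathbb H=H^r(\mathcal X)^K$ be the Sobolev space of an integer order $r>4p$. Vectors in $\mathbb R^K$, including the unit vectors $e_a$, are identified with constant functions. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Constants $c,C>0$ may change from line to line.

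**Assumption 3.1.** There are $f\in\mathbb H$ and a bounded measurable map $z\mapsto\psi_z\in\mathbb H$ with $E\psi_Z=0$ such that

(a) $\|\hat f_n-f-n^{-1}\sum_i\psi_{Z_i}\|_{\mathbb H}=O_P(n^{-1})$;

(b) $\max_i\|n(\hat f_n-\hat f_n^{(-i)})-\psi_{Z_i}\|_\infty=o_P(1)$;

(c) the space $\mathcal S=\{E[s(Z)\psi_Z]:s\in L^2(P)\}$ contains $\mathbb R^K$.

**Assumption 3.2.** For $\nu$-almost every $x$, $Q(x,\cdot)$ is constant on the set $\mathcal A(x)$ of maximizers of $f(x)$.

Assumption 3.1 describes a smooth estimator with a free intercept in each arm. Assumption 3.2 says that treatments which tie for the learner are equally good. Neither imposes a density or a margin condition.

The main example is kernel ridge regression (KRR) with an unpenalized linear trend. In arm $a$ it minimizes
$$\sum_{i:A_i=a}\big[\{Y_i-\beta_0-\beta^\top X_i-h(X_i)\}^2+\lambda\|h\|_k^2\big],$$
with $\lambda>0$ fixed. The zero kernel gives ordinary least squares.

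**Proposition 3.1.** *Suppose that $k$ is an infinitely differentiable kernel on $\mathbb R^p$, no hyperplane carries $\nu$, and $\sigma^2\ge c$. Then KRR satisfies Assumption 3.1, and $\mathcal S$ contains all affine maps. Assumption 3.2 holds if the contrasts $Q(\cdot,a)-Q(\cdot,b)$ are affine, in particular if treatment has no effect.*

*Proof.* Use the features $\phi(x)=(1,x,k(x,\cdot))$. The map $\theta\mapsto\langle\theta,\phi(\cdot)\rangle$ is bounded into $H^r$. Put $S(x)=\phi(x)\otimes\phi(x)+\lambda\Omega$, where $\Omega$ projects onto the kernel component. The operator $\bar S=ES(X)$ is injective and differs from $\lambda I$ by a compact operator, so it is invertible.

Let $\theta_a=\bar S^{-1}E[\phi(X)Q(X,a)]$ and $\hat S_a=\mathbb P_n[1\{A=a\}S(X)]$. Then $\hat S_a=\pi_a\bar S+O_P(n^{-1/2})$ in operator norm. The normal equations give
$$
\begin{aligned}
\hat\theta_a-\theta_a&=\hat S_a^{-1}\mathbb P_n[1\{A=a\}(\phi(X)Y-S(X)\theta_a)],\\
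n(\hat\theta_a-\hat\theta_a^{(-i)})&=1\{A_i=a\}(\hat S_a-S(X_i)/n)^{-1}(\phi(X_i)Y_i-S(X_i)\hat\theta_a).
\end{aligned}
$$
These imply (a) and (b), where the $a$th component of $\psi_Z$ has coefficient $1\{A=a\}\pi_a^{-1}\bar S^{-1}(\phi(X)Y-S(X)\theta_a)$.

For an affine function $l$, the vector $\bar S^{-1}E[\phi(X)l(X)]$ is the coefficient of $l$ itself. Hence $s=1\{A=a\}l(X)(Y-Q)/\sigma^2$ gives $E[s\psi_Z]=le_a$. For the same reason, affine contrasts satisfy $f_a-f_b=Q(\cdot,a)-Q(\cdot,b)$. ∎

**Local alternatives.** For bounded $s$ with $E[s\mid X,A]=0$, let $dP_{n,s}=(1+s/\sqrt n)\,dP$, with value function $V_{n,s}$. These alternatives turn ties into near ties.

Let $\mathbb B$ be the centered Gaussian process on $L^2(P)$ with covariance ${\rm Cov}_P$, and let $G=\mathbb B(\psi)\in\mathbb H$. This is the weak limit of $G_n=\sqrt n(\hat f_n-f)$ under $P$. Write $\mathbb E_s$ for expectation after tilting by $\exp\{\mathbb B(s)-Ps^2/2\}$, and $\mathbb E=\mathbb E_0$. Under this tilt, $\mathbb B_s(h)=\mathbb B(h)-P(sh)$ has the original law of $\mathbb B$.

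If $h_1,\dots,h_m\in\mathcal S$ are linearly independent, then under every tilt
$$G=G'+\sum_k\zeta_kh_k,\tag{1}$$
where $\zeta$ is a centered nondegenerate Gaussian vector independent of the Gaussian field $G'$. To see this, write $h_k=E[s_k\psi_Z]$ and regress $G$ on the $\mathbb B_s(s_k)$. Taking $h_a=e_a$ shows that, uniformly in $x$, $y$ and $a\ne b$,
$$
\Pr\{|G_a(x)-G_b(x)-y|\le\epsilon\}\le C\epsilon,\qquad
\Pr\{\text{three entries of }G(x)\text{ lie within }\epsilon\}\le C\epsilon^2.\tag{2}
$$

**Local time.** Put $\mathcal T_{ab}=\{x:a,b\in\mathcal A(x)\}$ and $\mathcal T=\bigcup_{a<b}\mathcal T_{ab}$. For $g\in\mathcal C$, let $I_{ab}(x,g)$ indicate that $x\in\mathcal T_{ab}$ and that $(g_a(x)+g_b(x))/2>g_c(x)$ for every other $c\in\mathcal A(x)$. For bounded $w$, define the signed measure
$$\mu_{ab}(g;w)=\text{the image of }w(x)I_{ab}(x,g)\,\nu(dx)\text{ under }g_a-g_b.$$
Let $e_{ab}=(e_a-e_b)/2$. Adding $te_{ab}$ to $g$ translates this measure by $t$.

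Split $G=G'+\zeta e_{ab}$ as in (1). By Lebesgue's differentiation theorem, the distribution function of $\mu_{ab}(G;w)$ is almost surely differentiable at zero. Call its derivative the local time $\ell_{ab}(G;w)$. It equals the density at $-\zeta$ of the *absolutely continuous part* of $\mu_{ab}(G';w)$.

Finally, let $d_g(x)=\arg\max_{a\in\mathcal A(x)}g_a(x)$. All these rules have the same value $V_0$ by Assumption 3.2. Define
$$
\eta_a(Z)=\frac{1\{A=a\}(Y-V_0)}{\pi_a},\qquad \eta[d](Z)=\eta_{d(X)}(Z),\qquad u(Z)=\psi_Z(X).
$$
Thus $u(Z)\in\mathbb R^K$ is a patient's influence on his or her own fitted scores. Put $w_{ab}(x)=E[(\eta_a-\eta_b)(u_a-u_b)\mid X=x]$ and
$$
L^\epsilon(g)=\frac1{2\epsilon}\sum_{a<b}\mu_{ab}(g;w_{ab})([-\epsilon,\epsilon]),\qquad
L(G)=\lim_{\epsilon\downarrow0}L^\epsilon(G)=\sum_{a<b}\ell_{ab}(G;w_{ab}).
$$

### 3.2 Limit Law of the Jackknife Estimator

**Theorem 3.2.** *Given Assumptions 3.1 and 3.2, there is a function $\Xi$ of $\mathbb B$, square integrable under every tilt, with the following properties. Put $\Xi_s=\Xi-P(s\,\eta[d_G])$. Under $P_{n,s}$, jointly,*
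$$
\sqrt n\{\hat V^{in}-V_{n,s}(\hat d_n)\}\rightsquigarrow\Xi_s,\qquad
\sqrt n\{\hat V^{jk}-V_{n,s}(\hat d_n)\}\rightsquigarrow\Xi_s-L(G),
$$
*and $n\widehat{\rm Var}\rightsquigarrow P\eta[d_G]^2$, where the limits have their tilted laws. Moreover,*
$$\mathbb E_s\Xi_s=\lim_{\epsilon\downarrow0}\mathbb E_sL^\epsilon(G).\tag{3}$$

The variable $\Xi$ is $\mathbb B$ evaluated at the random function $\eta[d_G]$. The winner's curse is $\lim\mathbb E_sL^\epsilon$, while the jackknife removes $\mathbb E_s\lim L^\epsilon$.

*Proof.* Steps 1–5 hold for arbitrary bounded functions $\eta_a$. The data have law $P$ until Step 6.

*Step 1: a coupling at the scale of one patient.* Since $L$ need not be continuous, weak convergence of $G_n$ is insufficient. We show that for each $\delta>0$ there are $M<\infty$, a compact set $\mathcal K\subset\mathcal C$, and copies $g=g_n$ of $G$ such that
$$B_n=\{\|G_n\|_{\mathbb H}\le M,\ \sqrt n(G_n-g)\in\mathcal K\}$$
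has probability at least $1-\delta$ for large $n$. In finite dimension such couplings follow from Zaitsev (1987). We combine Lindeberg replacement with the log-determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

Extend functions boundedly and linearly to a torus. Let $b_j$ be the uniformly bounded, $\mathbb R^K$-valued trigonometric basis, ordered by frequency. For $\tau>0$ write
$$\psi_Z=\tau\sum_jj^{-2}\xi_jb_j,\qquad|\xi_j|\le\alpha_j=Cj^{2-r/p}/\tau.\tag{4}$$
Because $r>4p$, we have $\beta:=\sum_j\alpha_j^{1/2}=O(\tau^{-1/2})$. Take $\tau$ large enough that $\beta\le1$.

Let $\xi^{(k)}$ be the coefficient sequence of patient $k$, with covariance $\Sigma$. Let $\gamma^{(k)}$ be independent centered Gaussian sequences with that covariance, and let $\omega$ be an independent standard normal sequence. We claim that
$$d_{TV}\Big(\omega+\sum_{k\le n}\xi^{(k)},\ \omega+\sum_{k\le n}\gamma^{(k)}\Big)\le C\beta^2.\tag{5}$$
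It suffices to treat finitely many coordinates, with $C$ independent of their number.

Put $|v|_k^2=v^\top(I+k\Sigma)^{-1}v$ and replace the summands one at a time. The $k$th replacement occurs in the presence of Gaussian noise with covariance $I+(k-1)\Sigma\succeq(I+k\Sigma)/2$. After smoothing by this noise, a test function bounded by one has third derivative at most $C|v|_k^3$ in direction $v$. The first two moments match, and $E|\gamma|_k^3\le C(E|\xi|_k^2)^{3/2}\le CE|\xi|_k^3$. The distance in (5) is therefore at most $C\sum_kE|\xi|_k^3$.

For $t>0$ put
$$N(t)=\sum_{k\le n}\Pr(|\xi|_k^2>t),\qquad T_k=I+\sum_{l\le k}E[\xi\xi^\top1\{|\xi|_l^2>t\}]\preceq I+k\Sigma.$$
Concavity of $\log\det$ gives
$$t\Pr(|\xi|_k^2>t)\le{\rm tr}\{T_k^{-1}(T_k-T_{k-1})\}\le\log\det T_k-\log\det T_{k-1}.$$
Summing and applying Hadamard's inequality,
$$tN(t)\le\sum_j\log\{1+N(t)\alpha_j^2\}\le4\beta N(t)^{1/4}.$$
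Thus $N(t)\le(4\beta/t)^{4/3}$. Since $|\xi|_k^2\le\beta^4$,
$$\sum_kE|\xi|_k^3=\tfrac32\int_0^{\beta^4}t^{1/2}N(t)\,dt\le C\beta^2,$$
which proves (5).

Couple the two sides of (5) maximally, and call the noise on the right $\omega'$. Set $g=n^{-1/2}\tau\sum_{j,k}j^{-2}\gamma_j^{(k)}b_j$, which has the law of $G$. With probability at least $1-C/\tau$,
$$\sum_i\psi_{Z_i}-\sqrt n\,g=\tau\sum_jj^{-2}(\omega'_j-\omega_j)b_j.$$
For fixed $\tau$, the right side is a difference of two elements of $\mathcal C$ with fixed laws, so it is tight. Assumption 3.1(a) and the compact embedding of $\mathbb H$ in $\mathcal C$ complete the step.

*Step 2: from patients to integrals.* The unit ball of $\mathbb H$ has sup-norm metric entropy $O(\epsilon^{-p/r})$ (Birman and Solomyak, 1967). Hence there are maps $\Pi_j$ on $\mathcal C$ taking at most $\exp(C2^{j/4})$ values, with
$$\|\Pi_jh-h\|_\infty\le2^{-j}\quad\text{whenever }\|h\|_{\mathbb H}\le j.$$
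Choosing covering balls whose boundaries are null makes each $\Pi_j$ almost surely continuous at $G$.

Put $j_n=\lceil\log_2n\rceil$ and $F=nf+\sqrt n\,\Pi_{j_n}G_n$. We work on $B_n$ in this step and the next. For large $n$,
$$\|F-n\hat f_n\|_\infty\le n^{-1/2},\qquad F=nf+\sqrt n\,g+R,\qquad{\rm dist}(R,\mathcal K)\le n^{-1/2}.$$
Let ${\rm gap}(v)$ be the difference between the two largest entries of $v$. With $F$ evaluated at $X$, define
$$\chi=\eta_{\arg\max F}-\eta_{\arg\max(F-u)},\qquad\chi_t=1\{{\rm gap}(F)\le t\}+1\{{\rm gap}(F-u)\le t\}.$$
The correction made by the jackknife is
$$D_n=n^{-1/2}\sum_i\{\eta[\hat d_n](Z_i)-\eta[\hat d_n^{(-i)}](Z_i)\}.$$
By Assumption 3.1(b), for each fixed $t>0$ and with probability tending to one,
$$|D_n-\sqrt n\,\mathbb P_n\chi|\le C\sqrt n\,\mathbb P_n\chi_t,\qquad|\eta[\hat d_n]-\eta[\arg\max F]|\le C\chi_t,\tag{6}$$
where $C$ does not depend on $t$.

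There are at most $\exp(Cn^{1/4})$ possible functions $F$. Bernstein's inequality and a union bound give
$$\sqrt n\,|(\mathbb P_n-P)\chi|\le o_P(1)(1+\sqrt n\,P|\chi|),\tag{7}$$
and the same holds for $\chi_t$.

*Step 3: from integrals to local time.* Let $\mathcal X_n$ be the set where $0<|f_a-f_b|\le n^{-1/4}$ for some pair. These sets decrease to the empty set. Discard

- the points of $\mathcal X_n$ where two entries of $\sqrt nf+g$ lie within $C/\sqrt n$;
- the points where three entries of $g$ lie within $C/\sqrt n$.

By (2), the discarded set has expected $\nu$-measure $o(n^{-1/2})$. On the rest of $\mathcal X_n$, both $\chi$ and $\chi_t$ vanish if $C$ is large. Off $\mathcal X_n$, the arms outside $\mathcal A(x)$ trail in $F$ by at least $n^{3/4}-O_P(\sqrt n)$.

So, with probability tending to one, at most two arms compete at each retained point, and
$$\chi=\sum_{a<b}I_{ab}(X,g)(\eta_a-\eta_b)\big(1\{y_{ab}\ge0\}-1\{y_{ab}\ge u_a-u_b\}\big),$$
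where $y_{ab}=\sqrt n(g_a-g_b)(X)+(R_a-R_b)(X)$. Likewise,
$$\chi_t=\sum_{a<b}I_{ab}(X,g)\big(1\{|y_{ab}|\le t\}+1\{|y_{ab}-u_a+u_b|\le t\}\big).$$

Let $w$ and $y_-\le y_+$ be bounded functions of $Z$. For almost every fixed $g$, uniformly over the allowed $R$,
$$\sqrt n\,P\big[wI_{ab}1\{y_-\le y_{ab}\le y_+\}\big]\to\ell_{ab}\big(g;E[w(y_+-y_-)\mid X]\big),\tag{8}$$
whether or not the endpoints are included.

To prove (8), take $w\ge0$. By equicontinuity of $\mathcal K$, the sample space has a finite partition on whose cells $y_-$, $y_+$ and every member of $\mathcal K$ oscillate by at most $\epsilon$. On a cell $B$, bound the event from inside and outside by intervals for $\sqrt n(g_a-g_b)(X)$ with constant, bounded endpoints. The distribution function of $\mu_{ab}(g;E[w1_B\mid X])$ is differentiable at zero. Each rescaled mass therefore equals the interval's length times that derivative, up to $o(1)$ uniformly in the endpoints. Summing over cells gives (8) with error at most $C\epsilon\,\ell_{ab}(g;1)+o(1)$. Let $\epsilon\downarrow0$ along a sequence, so that only countably many weights are used.

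The law of $g$ does not depend on $n$, so (8) gives
$$\sqrt n\,P\chi=L(g)+o_P(1),\qquad\sqrt n\,P|\chi|=O_P(1),\qquad\sqrt n\,P\chi_t=4t\sum_{a<b}\ell_{ab}(g;1)+o_P(1).$$
Use these in (6) and (7), and let $t\downarrow0$. On $B_n$,
$$D_n=L(g)+o_P(1),\qquad\mathbb G_n\eta[\hat d_n]=\mathbb G_n\eta[\arg\max F]+o_P(1).\tag{9}$$

*Step 4: the in-sample term.* Put $\Phi_j=\eta[d_{\Pi_jG}]$ and $\Delta_j=\nu(d_{\Pi_jG}\ne d_{\Pi_{j+1}G})$. By (2) and the Gaussian tail of $\|G\|_{\mathbb H}$, we have $\mathbb E_s\Delta_j\le C2^{-j}$. Similarly, $\mathbb E_sP(\Phi_j-\eta[d_G])^2\to0$.

Let $O$ be any linear contraction of $L^2(P)$. Then $|\mathbb B_s(O(\Phi_{j+1}-\Phi_j))|$ is at most $C\Delta_j^{1/2}$ times the largest modulus of $\exp(C2^{j/4})$ standard normal variables. Hölder's inequality, with $1/2=1/3+1/6$, gives
$$\|\mathbb B_s(O(\Phi_{j+1}-\Phi_j))\|_{L^2(\mathbb E_s)}\le C2^{-j/3}2^{j/8}.\tag{10}$$
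Define $\Xi=\lim_j\mathbb B(\Phi_j)$. It follows that $\mathbb B_s(\Phi_j)\to\Xi_s$ in $L^2(\mathbb E_s)$.

For the sample, use the rules $d_{n,j}=\arg\max(\sqrt nf+\Pi_jG_n)$. On $B_n$ and for $j\ge M$, consecutive rules differ only where two entries of $\sqrt nf+g$ lie within $C(2^{-j}+n^{-1/2})$. The measure $\Delta_{n,j}$ of that set has mean at most $C(2^{-j}+n^{-1/2})$. Fix $j_0\ge M$. By Bernstein's inequality, outside an event of probability $\sum_{j\ge j_0}\exp(-2^{j/4})$,
$$|\mathbb G_n(\eta[d_{n,j_n}]-\eta[d_{n,j_0}])|\le C\sum_{j=j_0}^{j_n-1}\big(2^{j/8}\Delta_{n,j}^{1/2}+2^{j/4}n^{-1/2}\big).$$
The right side has mean at most $C(2^{-3j_0/8}+n^{-1/8})$.

For each of the finitely many values $h$ of $\Pi_{j_0}$, the rule $\arg\max(\sqrt nf+h)$ converges pointwise to $d_h$. The central limit theorem therefore gives $\mathbb G_n\eta[d_{n,j_0}]\rightsquigarrow\mathbb B(\Phi_{j_0})$, jointly with $(\mathbb G_ns,G_n)$.

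By Lusin's theorem, there is a continuous $\tilde L$ on $\mathcal C$ with $\Pr\{\tilde L(G)\ne L(G)\}\le\delta$. By (9), $D_n=\tilde L(G_n)+o_P(1)$ outside an event of probability $2\delta$. Letting $n\to\infty$, then $j_0\to\infty$, and then $\delta\downarrow0$ proves
$$(\mathbb G_ns,\ G_n,\ \mathbb G_n\eta[\hat d_n],\ D_n)\rightsquigarrow(\mathbb B(s),\ G,\ \Xi,\ L(G)).\tag{11}$$

*Step 5: the mean.* Define finite-rank operators on $L^2(P)$ by $\mathcal D_jh=\mathbb E_s[\mathbb B_s(h)\Phi_j]$. They satisfy ${\rm tr}(O\mathcal D_j)=\mathbb E_s\mathbb B_s(O\Phi_j)$. Since (10) is uniform in $O$, they converge in trace norm. Their limit is $\mathcal Dh=\mathbb E_s[\mathbb B_s(h)\eta[d_G]]$, and so $\mathbb E_s\Xi_s={\rm tr}\,\mathcal D$.

Let $m(z)$ be the gradient at zero of $t\mapsto\mathbb E_s\eta[d_{G+t}](z)$, for $t\in\mathbb R^K$. It exists and is bounded by (1). The variable $\eta[d_G](z)$ depends on $G$ only through $G(x)$, so Gaussian integration by parts gives
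$$(\mathcal Dh)(z)=m(z)^\top E[h(Z)\psi_Z(x)].$$
Expansion (4) writes $\mathcal D$ as an absolutely convergent sum of rank-one operators. Adding their traces gives ${\rm tr}\,\mathcal D=P(m^\top u)$.

When $G(x)$ moves in direction $u$, it crosses the boundary between arms $a$ and $b$ at speed $u_a-u_b$. Triple ties are negligible by (2). Hence
$$m^\top u=\sum_{a<b}(\eta_a-\eta_b)(u_a-u_b)\lim_{\epsilon\downarrow0}\frac{\mathbb E_s[I_{ab}(x,G)1\{|G_a(x)-G_b(x)|\le\epsilon\}]}{2\epsilon}.$$
The ratios are bounded by (2), and integration over $P$ proves (3).

*Step 6: normalization and local alternatives.* With probability tending to one, $\hat d_n=d_{G_n}$ off $\mathcal X_n$. Thus $P\eta[\hat d_n]=V(\hat d_n)-V_0=o_P(1)$. Applying (11) with $1\{A=a\}/\pi_a$ in place of $\eta_a$ gives $\bar W=1+O_P(n^{-1/2})$. Therefore
$$\sqrt n\{\hat V^{jk}-V(\hat d_n)\}=\frac{\mathbb G_n\eta[\hat d_n]-D_n-\sqrt n(\bar W-1)P\eta[\hat d_n]}{\bar W}=\mathbb G_n\eta[\hat d_n]-D_n+o_P(1).$$
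The same expansion without $D_n$ holds for $\hat V^{in}$. Applying (11) with $\eta_a^2$ gives $n\widehat{\rm Var}=P\eta[d_{G_n}]^2+o_P(1)$. Also,
$$\sqrt n\{V_{n,s}(\hat d_n)-V(\hat d_n)\}=P(s\,\eta[d_{G_n}])+o_P(1).\tag{12}$$
Both functionals of $G_n$ are almost surely continuous at $G$, by (2). The log likelihood ratio of $P_{n,s}^n$ to $P^n$ is $\mathbb G_ns-Ps^2/2+o_P(1)$. Le Cam's third lemma completes the proof. ∎

If $\nu(\mathcal T)=0$, then $d_G$ is deterministic and $L=0$. Provided $P\eta[d_G]^2>0$, the normal interval that Jiang et al. (2020) examined by simulation is then asymptotically exact, without any margin condition.

### 3.3 Unbiasedness of the Jackknife Estimator

Following Hirano and Porter (2012), call an estimator $T_n$ *locally asymptotically unbiased* if, for every $s$ as above, $\sqrt n\{T_n-V_{n,s}(\hat d_n)\}$ converges under $P_{n,s}$ to a law with mean zero. Its *asymptotic variance* is the variance of this law at $s=0$.

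It matters that the definition concerns the limit law. The average $n^{-1}\sum_iW_iY_i$ is exactly unbiased for $EV(\hat d_{n-1})$. But it may owe this to rare samples with very large errors, and such samples do not affect asymptotic coverage.

The decisive condition is the following.

**(D)** For all $a<b$, the image of $\nu|_{\mathcal T_{ab}}$ under $G_a-G_b$ is almost surely absolutely continuous.

Its necessity uses one more assumption.

**Assumption 3.3.** $E[\psi_Z\mid X,A]=0$, and $w_{ab}\ge c>0$ on $\mathcal T_{ab}$.

This expresses correct specification. It holds in Proposition 3.1 when each $Q(\cdot,a)$ is affine. In that case, with $\kappa(x,x')=\langle\bar S^{-1}\phi(x),\phi(x')\rangle$,
$$\psi_Z=\frac{Y-Q(X,A)}{\pi_A}\kappa(X,\cdot)e_A,\qquad w_{ab}(x)=\kappa(x,x)\Big\{\frac{\sigma^2(x,a)}{\pi_a}+\frac{\sigma^2(x,b)}{\pi_b}\Big\},\tag{13}$$
and $\kappa(x,x)\ge1/\|\bar S\|$.

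**Theorem 3.3.** *Given Assumptions 3.1 and 3.2, condition (D) implies that the jackknife is locally asymptotically unbiased. Given also Assumption 3.3, the following are equivalent:*

1. *Condition (D) holds.*
2. *The jackknife is locally asymptotically unbiased.*
3. *Some estimator is locally asymptotically unbiased.*

*When these fail, the limit law of the jackknife has strictly positive mean under every local alternative.*

*Proof.* Fix $a<b$ and split $G=G'+\zeta e_{ab}$. Let $\varphi$ be the density of $\zeta$, and put $\mu=\mu_{ab}(G';w_{ab})$. Let $\Lambda$ be a continuous linear functional on $\mathcal C$. Integrating over $\zeta$ first and using dominated convergence,
$$\lim_{\epsilon\downarrow0}\mathbb E_s\Big[e^{\Lambda(G)}\frac{\mu_{ab}(G;w_{ab})([-\epsilon,\epsilon])}{2\epsilon}\Big]=\mathbb E_s\int e^{\Lambda(G'-ye_{ab})}\varphi(y)\,\mu(dy).\tag{14}$$
In contrast, $\mathbb E_s[e^{\Lambda(G)}\ell_{ab}(G;w_{ab})]$ equals the right side with $\mu$ replaced by its absolutely continuous part. Taking $\Lambda=0$ and using (3), we find the bias of the jackknife:
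$$\mathbb E_s\{\Xi_s-L(G)\}=\sum_{a<b}\mathbb E_s\int\varphi\,d\mu_{\rm sing}.\tag{15}$$
Here $G'$, $\varphi$ and $\mu$ depend on the pair. Under (D) the singular parts vanish, which proves the first assertion.

Now let Assumption 3.3 hold, and suppose that (D) fails for the pair $a,b$. Adding $t(e_a+e_b)$ to $G$ leaves $G_a-G_b$ unchanged and, for large $t$, makes $I_{ab}=1$ throughout $\mathcal T_{ab}$. By (1), each such shift preserves the null sets of the law of $G$. Thus $\mu_{\rm sing}\ne0$ with positive probability, and (15) is strictly positive.

It remains to show that statement 3 implies statement 1. Let $T_n$ be locally asymptotically unbiased. Along a subsequence, under $P$,
$$(\sqrt n\{T_n-V(\hat d_n)\},G_n)\rightsquigarrow(T,G).$$
Take $s=\Lambda(\psi_Z)$, which Assumption 3.3 permits. Then $\mathbb B(s)=\Lambda(G)$. Le Cam's third lemma, (12) and unbiasedness show that $T$ is integrable under this tilt, with $\mathbb E_sT=\mathbb E_sP(s\,\eta[d_G])$.

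Put $U(G)=\mathbb E[\Xi\mid G]-\mathbb E[T\mid G]$, so that $\mathbb E_sU(G)=\mathbb E_s\Xi_s$. Define a finite positive measure on $\mathcal C$ by
$$\Gamma(B)=\sum_{a<b}\mathbb E\int1\{G'-ye_{ab}\in B\}\varphi(y)\,\mu(dy).$$
By (3), and by (14) at $s=0$,
$$\mathbb E[e^{\Lambda(G)}U(G)]=\lim_{\epsilon\downarrow0}\mathbb E[e^{\Lambda(G)}L^\epsilon(G)]=\int e^\Lambda\,d\Gamma\qquad\text{for every }\Lambda.$$
Uniqueness of Laplace transforms, applied to each finite-dimensional marginal, shows that $\Gamma$ has density $U$ with respect to the law of $G$.

The Borel set $N=\{g:L^{1/k}(g)\to\infty\text{ as }k\to\infty\}$ is null for that law, so $\Gamma(N)=0$. A positive singular measure has infinite symmetric derivative almost everywhere with respect to itself. Hence $G'-ye_{ab}\in N$ for $\mu_{\rm sing}$-almost every $y$, and $\Gamma(N)$ is at least the bias (15) at $s=0$. That bias is therefore zero, and (D) holds. ∎

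Under (D), the measure $\Gamma$ also has density $L$. The proof therefore shows that every locally asymptotically unbiased estimator makes the same correction as the jackknife, on average given the fitted scores:
$$\mathbb E[T\mid G]=\mathbb E[\Xi\mid G]-L(G).\tag{16}$$

### 3.4 The Threshold at Dimension One

Let $\nu_{\mathcal T}$ be the restriction of $\nu$ to the tied set $\mathcal T$. *Length* means one-dimensional Hausdorff measure. A set is *purely unrectifiable* if it meets every Lipschitz curve in length zero. The *energy* of a measure $\nu'$ is
$$\mathcal E(\nu')=\iint|x-x'|^{-1}\,\nu'(dx)\,\nu'(dx').$$

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal S$ contain all affine maps.*

*(i) Suppose that $\nu_{\mathcal T}\ne0$ is carried by a set of length zero, or by a purely unrectifiable Borel set of finite length. Then (D) fails, and $\hat V^{jk}-\hat V^{in}=o_P(n^{-1/2})$.*

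*(ii) Suppose that $\nu_{\mathcal T}$ is a countable sum of measures, each of which has finite energy or has a density with respect to length on a regular $C^1$ arc. Then (D) holds.*

*(iii) Given Assumption 3.3, a locally asymptotically unbiased estimator with finite asymptotic variance exists if and only if $\mathcal E(\nu_{\mathcal T})<\infty$. In that case the jackknife is one.*

Measures carried by a set of Hausdorff dimension below one fall under (i). Measures whose lower local dimension exceeds one almost everywhere fall under (ii). The energy calculation in the proof is the classical one for projections (Kaufman, 1968) and Gaussian local times (Berman, 1969).

*Proof.* By (1),
$$G_a(x)-G_b(x)=\theta^\top x+h(x),\tag{17}$$
where $\theta$ is a nondegenerate Gaussian vector independent of the $C^1$ function $h$.

(i) The Besicovitch–Federer theorem states that a purely unrectifiable Borel set of finite length has a Lebesgue-null projection onto almost every line (Mattila, 1995, Theorem 18.1). Given $h$, apply it to the image of the carrier under the bi-Lipschitz map $x\mapsto(x,h(x))$, in the direction $(\theta,1)$. Every $\mu_{ab}(G;w)$ is then singular, so $L(G)=0$. Theorem 3.2 gives the conclusion.

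(ii) On an arc, (17) and Fubini's theorem show that the tangential derivative of $G_a-G_b$ is almost surely nonzero almost everywhere. The image of length measure is then absolutely continuous.

For a general measure $\nu'$, let $\rho$ be the density of its image under $G_a-G_b$, with $\|\rho\|_2=\infty$ if there is no square integrable density. Put $\Delta(x,x')=(G_a-G_b)(x)-(G_a-G_b)(x')$, and let $\varphi_\epsilon$ be the $N(0,\epsilon)$ density. By Plancherel's theorem,
$$\iint\varphi_\epsilon(\Delta)\,d\nu'\,d\nu'\ \uparrow\ \|\rho\|_2^2\qquad\text{as }\epsilon\downarrow0.\tag{18}$$
Smoothness of $G$ and (17) give $c|x-x'|^2\le{\rm Var}\,\Delta\le C|x-x'|^2$. Since $\mathbb E\varphi_\epsilon(\Delta)=\{2\pi(\epsilon+{\rm Var}\,\Delta)\}^{-1/2}$, we obtain
$$c\,\mathcal E(\nu')\le\mathbb E\|\rho\|_2^2\le C\,\mathcal E(\nu').\tag{19}$$
Finite energy thus gives a density almost surely. Countable sums preserve absolute continuity, which proves (ii).

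(iii) Energy is a positive semidefinite quadratic form. So $\mathcal E(\nu_{\mathcal T})$ is finite exactly when every $\nu'=\nu|_{\mathcal T_{ab}}$ has finite energy. In that case (D) holds, and integrating over $\zeta$ gives
$$\mathbb E\ell_{ab}(G;w_{ab})^2\le C\,\mathbb E\|\rho\|_2^2<\infty.$$
Since $\Xi$ is square integrable, the jackknife has the stated properties.

Conversely, suppose that some estimator has them. Then (D) holds, and (16) makes $L(G)$ square integrable. Because $w_{ab}\ge c$, each $\ell_{ab}(G;1)$ is square integrable too.

Split $G=G'+\zeta$ with $\zeta\in\mathbb R^K$. Passing from $G$ to $G'$ changes neither $\Delta$ nor $\|\rho\|_2$. Choose $M>0$ so that $B=\{\|G'\|_\infty\le M\}$ has positive probability. On $B$, restrict $\zeta$ to the box
$$|\zeta_a-\zeta_b|\le2M,\qquad3M\le(\zeta_a+\zeta_b)/2\le4M,\qquad-1\le\zeta_c\le0\quad(c\ne a,b).$$
There $I_{ab}=1$ throughout $\mathcal T_{ab}$. Hence $\ell_{ab}(G;1)$ is the density, at $\zeta_b-\zeta_a$, of the image of $\nu'$ under $G'_a-G'_b$. That image is supported in $[-2M,2M]$, and the density of $\zeta$ is bounded below on the box. Therefore
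$$\mathbb E\ell_{ab}(G;1)^2\ge c\,\mathbb E[1_B\|\rho\|_2^2].$$

The inequality of Šidák (1967) states that, under a centered Gaussian law, a symmetric slab is nonnegatively correlated with an intersection of symmetric slabs. As $\varphi_\epsilon$ is a mixture of indicators of symmetric intervals, $\mathbb E[1_B\varphi_\epsilon(\Delta)]\ge\Pr(B)\,\mathbb E\varphi_\epsilon(\Delta)$. By (18) and (19), $\mathcal E(\nu')<\infty$. ∎

The table in Section 1 follows. Categorical covariates lie in a finite set. One continuous covariate spreads the distribution over finitely many segments, so (D) holds. The energy is then infinite, because a nonzero measure on a segment gives mass at least $c\epsilon$ to pairs within distance $\epsilon\le1$. A bounded density in two or more coordinates gives finite energy.

## 4 Worked Examples

The limits can be computed exactly in a simple trial. Take two equally likely treatments, an outcome that is a fair sign independent of $(X,A)$, and linear regression in each arm. Let $\tilde x$ denote the covariates standardized to mean zero and identity covariance. By (13),
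$$G_1(x)-G_2(x)=2(\theta_0+\theta^\top\tilde x),\qquad w_{12}(x)=4(1+|\tilde x|^2),$$
with $(\theta_0,\theta)$ standard normal. By (3), the winner's curse is
$$\mathbb E\,\Xi=\sqrt{2/\pi}\;E\sqrt{1+|\tilde X|^2}.$$
In every case below, $n\widehat{\rm Var}\to2$. The reported standard error does not distinguish between them.

First, let $X$ code one factor with $J$ equally likely levels. The rule picks the arm with the better sample mean in each level, and
$$\frac{\hat V^{jk}-V(\hat d_n)}{\widehat{\rm Var}^{1/2}}\rightsquigarrow\frac1{\sqrt2}\Big(N_0+\frac1{\sqrt J}\sum_{j=1}^J|N_j|\Big),$$
where the $N_j$ are independent standard normal variables. This law has mean $\sqrt{J/\pi}$ and variance $1-1/\pi$. With twelve levels the bias is $1.95$ reported standard errors. The limiting coverage of the 95% interval tends to zero as $J$ grows.

Second, let $p=1$, and decompose the law of $\tilde X$ as $q(x)\,dx+\nu_{\rm sing}$. With $x_0=-\theta_0/\theta$ the limiting cutpoint,
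$$L(G)=\frac{2(1+x_0^2)\,q(x_0)}{|\theta|},\qquad\mathbb E\{\Xi-L(G)\}=\sqrt{2/\pi}\int\sqrt{1+x^2}\,\nu_{\rm sing}(dx).$$
The jackknife removes exactly the share of the winner's curse that comes from the density. The share from a point mass, such as patients at the floor of a pain scale, remains. So does the share from a Cantor distribution, although it has no atoms. The factor $1/|\theta|$ explains the infinite variance: when the fitted contrast is nearly flat and close to zero, many patients decide their own recommendation at once.

Last, add independent uniform covariates, unrelated to the outcome, to the regression in the first example. With one such covariate, the jackknife is locally asymptotically unbiased for the new rule and has infinite asymptotic variance. With two, its asymptotic variance is finite.

## 5 Summary

At ties, the jackknife value estimator of Jiang et al. (2020) corrects the in-sample value by a Gaussian local time (Section 3.2). Under correct specification, it removes the winner's curse whenever any estimator can (Section 3.3), and it does so with finite variance whenever any estimator can (Section 3.4). The first possibility is decided by condition (D), with a threshold at dimension one. The second is decided by the energy of the tied covariates.

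The results hold with the covariate distribution, kernel and penalty fixed. They do not say how large $n$ must be before a finely discretized covariate behaves as a categorical one. The impossibility statements use Assumption 3.3. Unbiasedness also does not make the normal interval valid at ties, as the case of one continuous covariate warns, and we have not constructed a replacement.
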